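# Two-Sided Error Bounds for Clustering-Based LQR Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control inversion, due to Xue and Chakrabortty, approximates the linear quadratic regulator (LQR) of a large network by solving a small Riccati equation defined by a clustering projection. Their main theorem bounds the Gramian-weighted error from above, with a constant that contains the inverse of the closed-loop Gramian. In this paper we correct the coefficients of the small equation, keeping its size and the controller architecture. For every stabilizable plant with positive definite weights, the corrected equation is solvable for every projection, and its error lies between $\eta$ and $C\eta$. Here $\eta$ is the projection error of the optimal costate, which no reduced gain can beat, and $C$ is explicit and independent of the projection and the disturbance. No other rule based only on the weights and the aggregated dynamics has such a bound on all plants. For consensus networks with unit actuation and projection weights fixed to the consensus direction, k-means then gives a stabilizing controller. Its $\mathcal H_2$ matching error is optimal over all clusterings, up to a factor depending only on spectral bounds for the Laplacian and the state weight. With the original reduced equation, approximating the best clustering is NP-hard on the same class, even within an exponential factor.

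## I. Introduction

The LQR controller of a large network is expensive to design and usually needs all-to-all communication. Xue and Chakrabortty [1] address both difficulties by grouping the $n$ states into $r$ clusters, solving an $r$-dimensional algebraic Riccati equation (ARE), and lifting the solution back to the network. Their main result [1, Theorem 3.5] bounds the weighted error of the lifted solution in terms of the projection error of the optimal *state*. The bound is one-sided, so it does not compare the chosen clusters with the best ones. It also contains the inverse of the closed-loop Gramian, which keeps it from being small when $r<n$.

In this paper we replace it by a two-sided estimate in terms of the optimal *costate*. We assume a stabilizable plant and a positive definite state weight, both of which follow from the hypotheses of [1, Theorem 3.5] when $r<n$. The results are as follows.

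1. A corrected $r$-dimensional ARE is solvable for every projection. Its weighted error is within an explicit factor $C$ of the best possible over all reduced gains (Theorems 3.1 and 3.2). No closed-loop stability hypothesis is needed, and $C$ does not involve the Gramian.
2. Among rules that see the state matrix only through its aggregated rows, and do not see the disturbance, this correction is the only one with such a guarantee. The growth of $C$ is optimal for these rules (Theorem 3.3).
3. For fully actuated plants, the estimate bounds the gap to the global optimum of the model matching problem whenever the returned controller is stabilizing (Theorem 4.1). For consensus networks with unit actuation and consensus weights, stability and the approximation factor are guaranteed in advance (Theorem 4.2).
4. With the original reduced ARE, the best clustering of such a network is NP-hard to approximate (Theorem 4.3).

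Control inversion was later adapted to power systems with a frequency-limited norm [2]. The closest bound to ours is [3, Theorem 5.3]. It also uses gain-weighted Gramians, but it is one-sided and concerns dynamic controllers defined by full-order AREs. Galerkin projections of AREs have been analyzed for Krylov subspaces [4] and, under dissipativity, for optimized subspaces [5]. Approximations from below can be built from invariant subspaces of the Hamiltonian [6]. In contrast, our subspace is arbitrary, as clustering requires.

Several ingredients have precedents. Projection errors of state and costate appear together in estimates for proper orthogonal decomposition [7]. Treating discarded states as inputs, and the resulting preservation of stabilizability, come from system abstraction [8], [9]. Optimality systems written in the costate alone are used in [10]. To our knowledge, the two-sided estimate, its converse, and its consequences for control inversion are new.

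Section II states the problem and the corrected design. Section III gives the error bounds, and Section IV applies them to the choice of clusters and weights. Section V gives an example, and Section VI concludes. Proofs are in the appendices.

**Notation.** We write $\|M\|$, $\|M\|_F$ and $\underline\sigma(M)$ for the spectral norm, the Frobenius norm and the smallest singular value. For vectors, $|v|$ is the Euclidean norm and $|v|_M=(v^*Mv)^{1/2}$. The vector of ones is $\mathbf 1$. For matrix signals, $\|f\|_{L_2}^2=\int_0^\infty\|f(t)\|_F^2\,dt$.

## II. Problem Formulation

We study the plant $\dot x=Ax+Bu+B_dd$, with $x\in\mathbb R^n$ and cost $\int_0^\infty(x^TQx+u^TRu)\,dt$. The matrix $B_d$ is arbitrary.

**Assumption 2.1.** $Q\succ0$, $R\succ0$, and $(A,B)$ is stabilizable.

Put $G=BR^{-1}B^T$, $q=\underline\sigma(Q)$, and
$$\operatorname{Ric}(Z)=A^TZ+ZA+Q-ZGZ,\qquad H=\begin{bmatrix}A&-G\\-Q&-A^T\end{bmatrix}.$$
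Under Assumption 2.1, $\operatorname{Ric}(X)=0$ has a unique symmetric solution for which $F=A-GX$ is Hurwitz. This solution is positive definite, and its graph is the stable invariant subspace of $H$ [11, Ch. 13]. The optimal closed loop and its Gramian are
$$g(s)=(sI-F)^{-1}B_d,\qquad \Phi=\int_0^\infty e^{Ft}B_dB_d^Te^{F^Tt}\,dt.$$

### A. Control Inversion

**Definition 2.2.** A *projection* is a matrix $P\in\mathbb R^{r\times n}$ with $PP^T=I$. We write $\Pi=P^TP$ and $\Pi_\perp=I-\Pi$. Let $\mathcal I_1,\dots,\mathcal I_r$ partition $\{1,\dots,n\}$, and let $w\in\mathbb R^n$ have nonzero restrictions $w_{\mathcal I_i}$. The associated *clustering projection* has $P_{ik}=w_k/|w_{\mathcal I_i}|$ for $k\in\mathcal I_i$, and zeros elsewhere.

A reduced gain $Y\in\mathbb R^{r\times r}$ defines the two-layer controller
$$u=-R^{-1}B^TP^TYPx. \tag{1}$$
The *original design* of [1] takes $Y=X_0$, the stabilizing solution of the ARE with coefficients
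$$A_0=PAP^T,\qquad Q_0=PQP^T+\alpha I,\qquad G_0=PGP^T+\alpha I. \tag{2}$$
The shift $\alpha$ is zero unless the projection destroys stabilizability or observability. Write $E_0=X-P^TX_0P$, and let $g_0$ be the resulting transfer matrix from $d$ to $x$.

### B. Problem Statement

The *model matching problem* of [1] is to choose a clustering projection that minimizes $\|g-g_0\|_{\mathcal H_2}$. It is relaxed there to minimizing $\xi=\|\Pi_\perp\Phi^{1/2}\|_F$, on the basis of [1, Theorem 3.5]:
$$\|E_0\Phi^{1/2}\|_F\le\epsilon_1\big(\|Q\|\xi^2+2\epsilon_2\xi+\alpha\epsilon_3\big),\qquad \epsilon_1=\frac{\|\Phi^{-1/2}\|}{\underline\sigma(\Phi^{-1/2}F\Phi^{1/2})}, \tag{3}$$
where $\epsilon_2\ge\|Q\Phi^{1/2}\|$ and $\epsilon_3>0$. Since $\|\Phi^{-1/2}\|\,\xi\ge\sqrt{n-r}$, the right side is at least $2\sqrt{n-r}\,\|Q\Phi^{1/2}\|/\|F\|$, however good the clusters are.

The bound (3) is derived under the stability condition
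$$q>2\|X\|\|G\|\|E_0\|-\underline\sigma(X)^2\underline\sigma(G).$$
If $r<n$, testing $E_0$ on $\ker P$ gives $\|E_0\|\ge\underline\sigma(X)$, so this condition already forces $Q\succ0$. We use neither the condition nor (3).

Our goal is a relaxation of the same form as $\xi$ that bounds the error from both sides.

### C. The Corrected Design

Define
$$\tilde Q=(PQ^{-1}P^T)^{-1},\qquad S=Q^{-1}P^T\tilde Q,\qquad D=Q^{-1}-S\tilde Q^{-1}S^T,$$
$$\tilde A=PAS,\qquad \tilde G=P(G+ADA^T)P^T.$$
The *corrected design* uses (1) with $Y=\tilde X$, the stabilizing solution of
$$\tilde A^T\tilde X+\tilde X\tilde A+\tilde Q-\tilde X\tilde G\tilde X=0. \tag{4}$$
We write $\hat X=P^T\tilde XP$, $E=X-\hat X$, $\hat F=A-G\hat X$, and $\hat g(s)=(sI-\hat F)^{-1}B_d$.

Equation (4) arises from imposing only the $r$ aggregated equations $P(\dot x-Ax-Bu)=0$. The component of $x$ in $\ker P$ then acts as an extra input, whereas (2) sets it to zero. For $Q=qI$, the only change from the unshifted equation is
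$$\tilde G=PGP^T+q^{-1}PA\Pi_\perp A^TP^T.$$
The communication links are the same as in [1]. If $Q$ is diagonal or already factored, forming (4) takes $O(n^2r)$ operations.

## III. A Two-Sided Relaxation

### A. Well-Posedness

**Theorem 3.1.** Under Assumption 2.1, equation (4) has a stabilizing solution $\tilde X\succ0$ for every projection $P$, and $\hat X\preceq X$. Moreover, $\hat X$ is the largest matrix $Z=P^TYP$ with $Y=Y^T$ and $\operatorname{Ric}(Z)\succeq0$.

In particular, no shift is ever needed.

### B. The Main Bound

Replace $\xi$ by the projection error of the costate,
$$\eta=\|\Pi_\perp X\Phi^{1/2}\|_F.$$
Our constant depends on a time scale $\tau$, a rate $\ell$, and the conditioning of $Q$:
$$\tau=\|Q^{-1/2}XQ^{-1/2}\|,\qquad \ell=\|Q^{1/2}(AQ^{-1}A^T+G)Q^{1/2}\|^{1/2},$$
$$\rho=\tau\ell,\qquad \chi=\sqrt{\|Q\|/q},\qquad C=\chi(2+4\rho).$$

**Theorem 3.2.** Under Assumption 2.1, for every projection $P$ and every $B_d$,
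$$\eta\ \le\ \min_{Y\in\mathbb R^{r\times r}}\|(X-P^TYP)\Phi^{1/2}\|_F\ \le\ \|E\Phi^{1/2}\|_F\ \le\ C\eta. \tag{5}$$

Compared with (3), the Gramian may be singular, there is no shift error, and there is a matching lower bound. Also, (5) gives $\|E\Phi^{1/2}\|_F\le C\|E_0\Phi^{1/2}\|_F$. Every bound for the original design therefore holds for the corrected one, up to the factor $C$. The corrected design is not better on every instance, but Section V shows that no reverse inequality holds.

As an illustration, take a consensus network with the size and weights of the first experiment in [1]: $n=500$, $B=R=I$, $Q=1000I$. If edge weights are at most one and node weights at least one, then $\|A\|\le500$. Estimate (9) below gives $C<66$ for all $P$ and $B_d$.

### C. Necessity and Sharpness

Both (2) and (4) use $A$ only through $PA$. Among such rules, the correction is forced.

**Theorem 3.3.**

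(a) Fix a plant satisfying Assumption 2.1 and a projection $P$ with $r<n$. There is a matrix $A'$, with $PA'=PA$ and $(A',B)$ stabilizable, such that for the plant with state matrix $A'$ and every $Y\ne\tilde X$,
$$\sup_{B_d}\ \|(X-P^TYP)\Phi^{1/2}\|_F\,/\,\eta=\infty.$$
The supremum is over matrices $B_d$ of full row rank.

(b) For all $\chi\ge1$ and $\rho\ge4$, there is an instance with these parameters, $n=2$ and $r=1$, in which $\eta>0$ and $\|E\Phi^{1/2}\|_F\ge(C/18)\,\eta$.

Thus (4) is the only rule $(P,PA,G,Q)\mapsto Y$ that satisfies a bound like (5) on all plants. The restriction on the data matters. If $X$ is known, the shorted operator $Y=(PX^{-1}P^T)^{-1}$ of [12] also has a finite constant, because then $X-P^TYP=(I-P^TYPX^{-1})\Pi_\perp X$.

### D. The Original Design

The inverse Gramian can also be removed from (3) without changing the design, provided both projection errors are kept.

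**Proposition 3.4.** Let Assumption 2.1 hold, and suppose that (2), with $\alpha\ge0$, has a stabilizing solution. With $\beta=\|X_0\|$,
$$\|E_0\Phi^{1/2}\|_F\le\eta+\frac{2\beta}{q}\Big[(\|A\|+\beta\|G\|)\eta+(\|Q\|+\beta\|A\|)\xi+\alpha(1+\beta\|X\|)\|\Phi^{1/2}\|_F\Big].$$

Section V shows that neither $\xi$ nor $\eta$ can be dropped here.

## IV. Cluster and Weight Design

### A. The Optimality Gap

A control error passes through the plant before it reaches the state, so model matching calls for a filtered Gramian. Put $\mu=\max\{\ell,\|A\|\}$ and
$$\Phi_\mu=(\mu I-F)^{-1}\Big(\Phi+\frac{B_dB_d^T}{2\mu}\Big)(\mu I-F)^{-T},\qquad \eta_\mu(P)=\|\Pi_\perp X\Phi_\mu^{1/2}\|_F.$$

Call a stable, strictly proper transfer matrix $g'$ *admissible for $P$* if
$$(sI-A)g'(s)=B_d-GP^Tz(s)$$
for some rational matrix $z$. This covers every stabilizing controller (1), including the original design, and also allows dynamic $Y$. For a family $\mathcal P$ of projections, let $\operatorname{OPT}(\mathcal P)$ be the infimum of $\|g-g'\|_{\mathcal H_2}$ over all $g'$ admissible for some member of $\mathcal P$.

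**Theorem 4.1.** Let Assumption 2.1 hold and let $G\succ0$. Every $g'$ admissible for $P$ satisfies
$$\eta_\mu(P)\le\sqrt2\,\|G^{-1}\|\,\|g-g'\|_{\mathcal H_2}. \tag{6}$$
If $\hat F$ is Hurwitz and $\gamma=\|(s+\mu)(sI-\hat F)^{-1}G\|_{\mathcal H_\infty}$, then
$$\|g-\hat g\|_{\mathcal H_2}\le\tfrac32\,C\gamma\,\eta_\mu(P). \tag{7}$$
If in addition $\eta_\mu(P)^2\le\theta\inf_{P'\in\mathcal P}\eta_\mu(P')^2$, then
$$\|g-\hat g\|_{\mathcal H_2}\le3\sqrt{\theta/2}\;C\gamma\,\|G^{-1}\|\operatorname{OPT}(\mathcal P). \tag{8}$$

Stability and $\gamma$ have to be checked only at the returned projection.

### B. Minimizing the Relaxation

The reductions in [1, Sections IV and V] apply with $X\Phi_\mu X$ in place of $\Phi$. For fixed clusters, $\eta_\mu$ is minimized by taking each $w_{\mathcal I_i}$ to be a dominant eigenvector of the corresponding principal submatrix of $X\Phi_\mu X$. This gives $\theta=1$.

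For fixed weights with nonzero entries, let $\psi_k$ be the $k$th row of $X\Phi_\mu^{1/2}$. Then
$$\eta_\mu^2=\sum_{i=1}^r\min_{c_i}\sum_{k\in\mathcal I_i}w_k^2\,|\psi_k/w_k-c_i|^2,$$
which is a weighted k-means objective. The k-means++ algorithm followed by local search runs in polynomial time and has expected cost at most an absolute constant times the optimum [13]. Weights can be rounded to multiplicities at the cost of a factor two. The copies need not be stored, since the algorithm only samples points and compares costs. By Markov's inequality, $\theta=O(1)$ with probability at least $1/2$.

A *consensus network* has $A=A^T\preceq0$, with a simple zero eigenvalue whose unit eigenvector $\bar v$ is positive [1, Appendix A]. Let $\lambda_2$ and $\lambda_n$ be the smallest and largest positive eigenvalues of $-A$.

**Theorem 4.2.** Consider a consensus network with $G=I$ and $Q\succ0$. Let $\mathcal P$ consist of all $r$-cluster projections with $w=\bar v$. The corrected design is stabilizing for every $P\in\mathcal P$. If $P$ solves the k-means problem above within a factor $\theta$, then for every $B_d$,
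$$\|g-\hat g\|_{\mathcal H_2}\le13\sqrt\theta\,\chi^4\,\frac{\lambda_n^2+q}{\sqrt q\,\min\{\lambda_2,\sqrt q\}}\;\operatorname{OPT}(\mathcal P).$$

### C. Hardness of the Original Design

A better clustering algorithm alone cannot give such a guarantee.

**Theorem 4.3.** Fix an integer $c\ge1$. It is NP-hard to find a clustering that minimizes $\|g-g_0\|_{\mathcal H_2}$ within a factor $2^{n^c}$. This holds even for rational data with $r=2$, $w=\mathbf 1$, $A=\mathbf 1\mathbf 1^T/n-I$, $B=R=I$, $\frac12I\preceq Q\preceq3I$, and $B_d$ of full row rank.

On this class the factor in Theorem 4.2 is $O(\sqrt\theta)$. The corrected design therefore has error at most an absolute constant times the optimum of the original problem, although it is NP-hard to approach that optimum with the original design.

## V. An Example

Let $L$ be the Laplacian of the path on four nodes. Take $A=-L$, $B=R=I$, $Q=16I-L^2\succ0$ and $r=3$. Then $X=4I-L$ and $F=-4I$. Let
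$$B_d=[\,b\ \ \varepsilon I\,],\qquad b=(1,1,2,0)^T,\qquad p=Xb=(4,5,5,2)^T,$$
so that $\Phi=(bb^T+\varepsilon^2I)/8$.

*The state criterion.* With $w=\mathbf 1$, minimizing $\xi$ merges nodes 1 and 2. Then $\xi=\varepsilon/\sqrt8$ but $\eta\ge1/4$. By (5), every reduced gain has weighted error at least $1/4$.

*The costate criterion.* Merging nodes 2 and 3 makes $\eta$ and $\eta_\mu$ of order $\varepsilon$. The corrected design is stabilizing, and both its weighted error and its matching error are $O(\varepsilon)$.

*The original design, for any clusters and weights.* Here $\alpha=0$. Suppose that $E_0b=0$, so that $p=P^TX_0Pb$, and put $b_\perp=\Pi_\perp b$. Test the full ARE with $b$, test the reduced ARE with $Pb$, and subtract:
$$b_\perp^TQb_\perp=2b_\perp^T(A^Tp+Qb)=8b_\perp^Tp=0.$$
So $b$ and $p$ both lie in the range of $P^T$, and the ratios $b_k/p_k$ agree on the two-node cluster. This is impossible, since they are $1/4$, $1/5$, $2/5$ and $0$.

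The clustering projections form a compact set, on which $X_0$ is continuous. Hence $|E_0b|$ is bounded below and $\|X_0\|$ is bounded above. The first column of $g-g_0$ is
$$-(sI-A+P^TX_0P)^{-1}E_0b/(s+4).$$
Both errors of the original design therefore exceed a positive constant independent of the clusters, the weights and $\varepsilon$.

## VI. Conclusion

After a correction of the reduced ARE, the weighted error of control inversion is equivalent to the projection error of the costate, uniformly in the projection and the disturbance. Some limitations remain. Stability of the full closed loop is proved only for the networks of Theorem 4.2, and the lower bound (6) needs full actuation. We give no algorithm for optimizing clusters and weights jointly. Finally, the clustering guarantees use exact Gramians, which cost $O(n^3)$ operations, as does the first relaxation of [1].

## Appendix A: Consensus Networks

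We prove Theorem 4.2. Since $\Pi\bar v=\bar v$, the matrix $Z=\sqrt q\,\bar v\bar v^T$ has the form $P^TYP$. Also $\operatorname{Ric}(Z)=Q-q\bar v\bar v^T\succeq0$. Theorem 3.1 gives $\hat X\succeq Z$, and therefore
$$-\hat F=\hat X-A\succeq\nu I,\qquad \nu=\min\{\lambda_2,\sqrt q\}.$$
So $\hat F$ is symmetric and Hurwitz. Since $\mu\ge\lambda_n\ge\nu$, diagonalizing $\hat F$ gives $\gamma\le\mu/\nu$.

Put $\Lambda=\sqrt{\lambda_n^2+q}$. The definition of $\ell$ gives $\ell^2\le\chi^2\lambda_n^2+\|Q\|=\chi^2\Lambda^2$, so $\mu\le\chi\Lambda$. Testing the ARE with a dominant eigenvector of $X$ gives $\|X\|^2\le\|Q\|$, so $\tau\le\chi/\sqrt q$. Thus
$$\rho\le\chi^2\Lambda/\sqrt q,\qquad C\le6\chi^3\Lambda/\sqrt q,\qquad \gamma\le\chi\Lambda/\nu. \tag{9}$$
Substituting in (8) proves the theorem, because $18/\sqrt2<13$. ∎

## Appendix B: Proofs

### A. Proof of Theorem 3.1

The definitions give
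$$PS=I,\qquad PD=0,\qquad QS=P^T\tilde Q,\qquad QD=I-P^TS^T. \tag{10}$$
The matrix $Q^{1/2}DQ^{1/2}$ is the orthogonal projector onto $Q^{1/2}\ker P$, so $D\succeq0$. Every $x$ can be written as $x=Sy+k$ with $y=Px$ and $k\in\ker P$, and then
$$|x|_Q^2=|y|_{\tilde Q}^2+|k|_Q^2. \tag{11}$$

Suppose that $\tilde A^Tz=\lambda z$ and $\tilde Gz=0$ with $z\ne0$, and put $p=P^Tz$. From $z^*\tilde Gz=0$ we get $B^Tp=0$ and $DA^Tp=0$. By (10),
$$A^Tp=P^TS^TA^Tp=P^T\tilde A^Tz=\lambda p.$$
Stabilizability of $(A,B)$ forces $\operatorname{Re}\lambda<0$. So $(\tilde A,\tilde G^{1/2})$ is stabilizable. Since $\tilde Q\succ0$, the stabilizing solution $\tilde X\succ0$ exists.

Let $Y$ be symmetric, and put $c=A^TP^TYy$. The minimum of $k^TQk+2c^Tk$ over $k\in\ker P$ is $-c^TDc$. With (11), this yields
$$\min_{Px=y}x^T\operatorname{Ric}(P^TYP)\,x=y^T\big(\tilde A^TY+Y\tilde A+\tilde Q-Y\tilde GY\big)y. \tag{12}$$
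In particular, $\operatorname{Ric}(\hat X)\succeq0$.

We finish with the standard comparison argument. If $\operatorname{Ric}(Z)\succeq0$ and $\Delta=Z-X$, then
$$F^T\Delta+\Delta F=\operatorname{Ric}(Z)+\Delta G\Delta\succeq0,$$
so $\Delta\preceq0$ because $F$ is Hurwitz. This proves $\hat X\preceq X$. If $\operatorname{Ric}(P^TYP)\succeq0$, then (12) and the same argument for (4) give $Y\preceq\tilde X$. ∎

### B. Proof of Theorem 3.2

The lower bound follows from $\Pi_\perp(X-P^TYP)=\Pi_\perp X$. We prove the upper bound in four steps.

*1) Lifting the reduced closed loop.* Define
$$\tilde F=\tilde A-\tilde G\tilde X,\qquad W=P^T\tilde X,\qquad V=S-DA^TW,\qquad \Gamma=AV-GW-V\tilde F.$$
By (10), $PV=I$ and $P(AV-GW)=\tilde F$, so $P\Gamma=0$. Equation (4) reads $\tilde X\tilde F=-(\tilde Q+\tilde A^T\tilde X)$, and (10) gives $QV+A^TW=P^T(\tilde Q+\tilde A^T\tilde X)$. Hence
$$AV-GW=V\tilde F+\Gamma,\qquad QV+A^TW=-W\tilde F. \tag{13}$$
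The purpose of the correction is that the second identity has no residual.

*2) An error identity.* Let $x(t)=e^{Ft}B_d$ and $p=Xx$, so that $\dot x=Ax-Gp$ and $\dot p=-Qx-A^Tp$. With $p_\perp=\Pi_\perp p$, we have $\|p_\perp\|_{L_2}=\eta$ and $\|Ex\|_{L_2}=\|E\Phi^{1/2}\|_F$.

By (13), the signal $h=V^Tp-W^Tx$ satisfies
$$\dot h=-(AV-GW)^Tp-(QV+A^TW)^Tx=-\tilde F^Th-\Gamma^Tp.$$
Since $h$ is bounded and $\tilde F$ is Hurwitz, integration from $t$ to infinity gives
$$\tilde XPx(t)=V^Tp(t)-\int_0^\infty e^{\tilde F^T\sigma}\Gamma^Tp(t+\sigma)\,d\sigma=:(\mathcal Kp)(t).$$
On $L_2(0,\infty)$, the operator $\mathcal K$ is the adjoint of the stable causal system
$$T(s)=V-\Gamma(sI-\tilde F)^{-1}.$$
As $PT(s)=I$, we have $\mathcal KP^T=I$. The component $\Pi p$ therefore cancels in $Ex=p-P^T\mathcal Kp$, leaving
$$Ex=p_\perp-P^T\mathcal Kp_\perp. \tag{14}$$
The two terms are orthogonal. Moreover, $PT=I$ implies
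$$\|\mathcal K\Pi_\perp\|^2=\|\Pi_\perp T\|_{\mathcal H_\infty}^2=\|T\|_{\mathcal H_\infty}^2-1.$$
Thus $\|Ex\|_{L_2}\le\|T\|_{\mathcal H_\infty}\,\eta$. It remains to prove $\|T\|_{\mathcal H_\infty}\le C$.

*3) Estimates uniform in $P$.* From (13), $V^TW=\tilde X$ and $\Gamma^TW=0$, we obtain
$$V^TQV+W^TGW=-\tilde X\tilde F-\tilde F^T\tilde X.$$
For $y\in\mathbb C^r$, define $N(y)\ge0$ by
$$N(y)^2=|Vy|_Q^2+|Wy|_G^2=-2\operatorname{Re}\,y^*\tilde X\tilde Fy. \tag{15}$$
The matrix $[\,Q^{1/2}AQ^{-1/2}\ \ Q^{1/2}G^{1/2}\,]$ has norm $\ell$. Together with (11), this gives
$$|y|_{\tilde Q}\le|Vy|_Q\le N(y),\qquad |(AV-GW)y|_Q\le\ell N(y), \tag{16}$$
and also $|\tilde Ab|_{\tilde Q}\le|ASb|_Q\le\ell|b|_{\tilde Q}$. By Theorem 3.1,
$$0\prec\tilde X=S^T\hat XS\preceq S^TXS\preceq\tau\tilde Q.$$
Using $\tilde X\tilde F=-(\tilde Q+\tilde A^T\tilde X)$, we conclude that for all $b,y\in\mathbb C^r$,
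$$|b^*\tilde Xy|\le\tau|b|_{\tilde Q}|y|_{\tilde Q},\qquad |b^*\tilde X\tilde Fy|\le(1+\rho)|b|_{\tilde Q}|y|_{\tilde Q}. \tag{17}$$

*4) The bound on $T$.* Fix $\omega\in\mathbb R$ and $b$ with $|b|_{\tilde Q}=1$. Put $y=(j\omega I-\tilde F)^{-1}b$, so that $j\omega y=b+\tilde Fy$. By (15)–(17),
$$N(y)^2=2\operatorname{Re}\,b^*\tilde Xy\le2\tau N(y).$$
Since $b^*\tilde Xb$ is real, the same equality also gives
$$\omega^2N(y)^2=2\operatorname{Re}\big[-j\omega\,b^*\tilde X(b+\tilde Fy)\big]\le2|\omega|(1+\rho)N(y).$$
Hence $N(y)\le2\tau$ and $|\omega|N(y)\le2(1+\rho)$. The definition of $\Gamma$ yields
$$T(j\omega)b=Vb-\Gamma y=j\omega Vy-(AV-GW)y.$$
By (16),
$$|T(j\omega)b|_Q\le(|\omega|+\ell)N(y)\le2+4\rho.$$
Finally, $Q\succeq qI$ and $\tilde Q\preceq\|Q\|I$, so passing to Euclidean norms costs at most the factor $\chi$. ∎

### C. Proof of Theorem 3.3

(a) With $V$, $W$ and $\Gamma$ as above, set
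$$A'=A-\Gamma P-c(I-VP),\qquad c>0.$$
Then $PA'=PA$, so (4) is unchanged. Also $(A'-G\hat X)V=V\tilde F$, and the map induced by $A'-G\hat X$ on $\mathbb R^n/\operatorname{range}V$ is a fixed matrix minus $cI$. For large $c$, therefore, $A'-G\hat X$ is Hurwitz and $(A',B)$ is stabilizable.

Let primes denote quantities of the new plant. By (13) and $A'^TW=A^TW$,
$$H'\begin{bmatrix}V\\W\end{bmatrix}=\begin{bmatrix}V\\W\end{bmatrix}\tilde F.$$
So $X'V=W$ and $F'V=V\tilde F$. For $B_d=[\,V\ \ \varepsilon I\,]$, the Gramian is $V\Psi V^T+\varepsilon^2\Psi'$, where $\Psi$ and $\Psi'$ are positive definite and independent of $\varepsilon$. Since $\Pi_\perp W=0$, the quantity $\eta$ is a positive multiple of $\varepsilon$. The error of $Y$ is at least $\|(\tilde X-Y)\Psi^{1/2}\|_F>0$. Let $\varepsilon\to0$.

(b) Put $\lambda=\sqrt{\rho^2-1}$, and let $v=(v_1,v_2)^T$ be the positive unit vector with $v_2=1/\lambda$. Take
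$$A=-\lambda(I-vv^T),\qquad G=Q=I,\qquad B_d=v,\qquad P=[\,1\ \ 0\,].$$
Then $X=A+(A^2+I)^{1/2}$, $Xv=v$, $\Phi=vv^T/2$, $\tau=1$ and $\ell=\rho$. The reduced coefficients are $\tilde A=-v_2$, $\tilde G=1+v_1^2$ and $\tilde Q=1$, so $\tilde X=1/(\sqrt2+v_2)$. Moreover,
$$Ev=\big((1-\tilde X)v_1,\ v_2\big)^T,\qquad \Pi_\perp Xv=(0,\ v_2)^T.$$

Now change coordinates by $x\mapsto\operatorname{diag}(1,\chi)x$. This preserves $\tau$, $\ell$ and (4), replaces $Q$ by $\operatorname{diag}(1,\chi^{-2})$, and divides the second entries of both vectors by $\chi$. For $\rho\ge4$ we obtain
$$\frac{\|E\Phi^{1/2}\|_F}{\eta}\ge\chi\Big(1-\frac1{\sqrt2}\Big)\sqrt{\rho^2-2}\ge\frac{\chi\rho}4\ge\frac C{18}.\qquad∎$$

### D. Proof of Proposition 3.4

Let $x=e^{Ft}B_d$, $p=Xx$, $x_\perp=\Pi_\perp x$ and $F_0=A_0-G_0X_0$. With $e=Pp-X_0Px$, we have $E_0x=p_\perp+P^Te$. Differentiating and using $Q_0+X_0A_0=-F_0^TX_0$ gives
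$$\dot e=-F_0^Te-f,\qquad f=P(A^Tp_\perp+Qx_\perp)+X_0P(Ax_\perp-Gp_\perp)-\alpha(Px-X_0Pp). \tag{18}$$
Thus $e(t)=\int_0^\infty e^{F_0^T\sigma}f(t+\sigma)\,d\sigma$.

The reduced ARE implies $F_0^TX_0+X_0F_0\preceq-qI$. For $y=(j\omega I-F_0)^{-1}b$, it follows that $q|y|^2\le2\operatorname{Re}\,y^*X_0b\le2\beta|y||b|$. Hence $\|e\|_{L_2}\le(2\beta/q)\|f\|_{L_2}$. The claim follows from the triangle inequality, since $\|x_\perp\|_{L_2}=\xi$ and $\|x\|_{L_2}=\|\Phi^{1/2}\|_F$. ∎

### E. Proof of Theorem 4.1

*1) The filtered Gramian.* Put $B_\mu=(\mu I-F)^{-1}B_d$, and now let $x(t)=e^{Ft}B_\mu$ and $p_\perp=\Pi_\perp Xx$. We have
$$\frac{g(j\omega)}{\mu-j\omega}=(j\omega I-F)^{-1}B_\mu+\frac{B_\mu}{\mu-j\omega}.$$
The first term is stable and the second is antistable, so they are orthogonal. For every constant matrix $M$, therefore,
$$\Big\|\frac{Mg(s)}{s+\mu}\Big\|_{\mathcal H_2}^2=\|Mx\|_{L_2}^2+\frac{\|Mx(0)\|_F^2}{2\mu}=\|M\Phi_\mu^{1/2}\|_F^2. \tag{19}$$

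*2) The lower bound.* For admissible $g'$ we have $(sI-A)(g-g')=-G(Xg-P^Tz)$. Hence
$$\Pi_\perp Xg=-\Pi_\perp G^{-1}(sI-A)(g-g').$$
Since $\|j\omega I-A\|\le\sqrt2\,|j\omega+\mu|$, identity (19) gives (6).

*3) The error at time zero.* Let $\kappa$ be the norm of the map $b\mapsto\Gamma e^{\tilde Ft}b$ from $\mathbb R^r$ to $L_2$. Evaluate (14) at $t=0$. Since $PV=I$ and $\|V\|=\|T(\infty)\|\le C$, the orthogonality argument after (14) gives $\|(I-P^TV^T)\Pi_\perp\|\le C$. Thus
$$\|Ex(0)\|_F\le C\|p_\perp(0)\|_F+\kappa\|p_\perp\|_{L_2}. \tag{20}$$

To bound $\kappa$, let $|b|_{\tilde Q}=1$ and $c=\tilde Fb=P(AV-GW)b$. By (11) and (15)–(17),
$$|c|_{\tilde Q}\le\ell N(b)\le\ell\sqrt{2(1+\rho)},\qquad c^T\tilde Xc=c^T\tilde X\tilde Fb\le\sqrt2\,\ell(1+\rho)^{3/2}.$$
By (16), $|\Gamma y|_Q\le\ell N(y)+N(\tilde Fy)$. By (15), $\int_0^\infty N(e^{\tilde Ft}y)^2dt=y^T\tilde Xy$ for every real $y$. Apply this identity to $b$ and to $c$. Since $\mu\ge\ell$, we obtain
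$$\frac{\kappa}{\sqrt{2\mu}}\le\chi\Big(\sqrt{\rho/2}+2^{-1/4}(1+\rho)^{3/4}\Big)\le\chi\Big(\rho+\frac18+\frac78(1+\rho)\Big)\le\frac C2.$$

*4) The upper bound.* Theorem 3.2, applied with $B_\mu$ in place of $B_d$, gives $\|Ex\|_{L_2}\le C\|p_\perp\|_{L_2}$. Combining this with (19), (20) and the triangle inequality in $\mathbb R^2$ yields
$$\|E\Phi_\mu^{1/2}\|_F\le\tfrac32C\eta_\mu.$$
As observed in [1], $g-\hat g=-(sI-\hat F)^{-1}GEg$. With (19), this proves (7). Inequality (8) follows from (6) and (7). ∎

### F. Proof of Theorem 4.3

*1) The combinatorial problem.* We reduce from Subset Sum [14]. Given positive integers $a_1,\dots,a_m$ with sum $\Sigma$, and an integer $0<t<\Sigma$, it is NP-hard to decide whether some subset sums to $t$. We may assume that the $a_k$ are not all equal. Put $n=m+2\ge4$ and
$$a=(a_1,\dots,a_m,-t,\,t-\Sigma)^T,$$
so that $\mathbf 1^Ta=0$.

For two clusters with $w=\mathbf 1$, we have $\Pi a=0$ exactly when both cluster sums vanish. Each cluster must then contain one negative entry, so such a clustering exists exactly when the instance is solvable. If $\Pi a\ne0$, integrality gives $|\Pi a|^2\ge1/n$. We always have $|\Pi_\perp a|^2\ge1/2$, because some cluster contains two different integers.

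*2) The plant.* Let $J=\mathbf 1\mathbf 1^T/n$, $A=J-I$, $\delta=2^{-n^c}/(160\,n|a|^4)$, and
$$Q=I+\frac{aa^T}{|a|^2}-\frac{2\delta}{n}(a\mathbf 1^T+\mathbf 1a^T)+\frac{2\delta^2|a|^2}{n}J,$$
$$b=\mathbf 1+\delta a,\qquad B_d=[\,b\ \ (\delta^2/n)I\,].$$
These data are rational and of polynomial size, and $\frac12I\preceq Q\preceq3I$. Direct calculation gives $Qb=\mathbf 1$ and $Ab=-\delta a$. So $(b^T,\mathbf 1^T)^T$ is an eigenvector of $H$ with eigenvalue $-1$. Hence $Xb=\mathbf 1$ and $Fb=-b$.

No shift is used, since $G_0=I$ and $Q_0\succ0$. If $X_0z=\nu z$ with $|z|=1$, then
$$\nu^2-2\nu z^TA_0z=z^TQ_0z\in[\tfrac12,3],\qquad -z^TA_0z\in[0,1].$$
As $\nu>0$, this gives $\frac15I\preceq X_0\preceq2I$. The same holds for $X$. Since $\Pi\succeq J$, the symmetric matrices $F_0$, $F$ and $A-P^TX_0P$ all have spectrum in $[-3,-\frac15]$.

*3) The error.* Apply (18) to $x=e^{-t}b$. Here $p_\perp=0$ and $PA\Pi_\perp=0$, so
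$$E_0b=P^T(I-F_0)^{-1}PQ\Pi_\perp b.$$
From the definition of $Q$,
$$\Pi Q\Pi_\perp b=\delta|\Pi_\perp a|^2\Big(\frac{\Pi a}{|a|^2}-\frac{2\delta}n\mathbf 1\Big).$$
Since $\Pi a\perp\mathbf 1$, the norm of this vector is
$$\Delta=\delta|\Pi_\perp a|^2\Big(\frac{|\Pi a|^2}{|a|^4}+\frac{4\delta^2}{n}\Big)^{1/2},$$
and $\Delta/4\le|E_0b|\le\Delta$.

The first column of $g-g_0$ is $-(sI-A+P^TX_0P)^{-1}E_0b/(s+1)$. The squared $\mathcal H_2$ norm of $1/((s+\nu)(s+1))$ is $1/(2\nu(1+\nu))$, so this column has norm between $\Delta/20$ and $2\Delta$. The other columns together have norm at most $(\delta^2/n)\sqrt{10n}\le2\delta^2$. Consequently,
$$\Pi a=0\ \Longrightarrow\ \|g-g_0\|_{\mathcal H_2}\le4\delta^2|a|^2,$$
$$\Pi a\ne0\ \Longrightarrow\ \|g-g_0\|_{\mathcal H_2}\ge\frac{\delta}{40\sqrt n\,|a|^2}.$$
The ratio of these thresholds is $\sqrt n\,2^{n^c}$. On a solvable instance, any $2^{n^c}$-approximation must therefore return a clustering with $\Pi a=0$, which decides Subset Sum. ∎
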